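\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}
\newtheorem{Remark}[Theorem]{{\bf Remark}}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Jacobi methods for symmetric $4\times4$ matrices]{A short proof that every cyclic Jacobi method converges for symmetric $4\times4$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Begovi\'c Kova\v{c} and Hari that the Jacobi method for real symmetric $4\times4$ matrices converges at a uniform rate under each of the $720$ cyclic pivot strategies. As usual, the rotation angles lie in $[-\pi/4,\pi/4]$ and zero pivots are skipped. We obtain $S^2(A^{[t+3]})\leq\frac89S^2(A^{[t]})$ for all $t\geq0$, where $S$ is the off-diagonal norm and $A^{[t]}$ is the iterate after $t$ cycles. The proof does not enumerate the strategies, and it lowers the contraction constant for $S$ from $1-10^{-5}$ to $\sqrt8/3$. We also show that, for $t\geq1$, two cycles already give a uniform contraction.
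\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the global convergence of the cyclic Jacobi method for symmetric matrices of order $4$. For matrices of general order, convergence under various families of cyclic strategies was studied in \cite{FH,Han,HZ,Naz,SS,HB}. For order $4$, Begovi\'c Kova\v{c} and Hari \cite{BH} proved it for all cyclic strategies, with a uniform rate. Our aim is a simpler proof of their theorem.

Let $A=(a_{ij})$ be real and symmetric, and put
$$G(\phi)=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix},\qquad S^2(A)=\sum_{i<j}a_{ij}^2.$$
The number $S(A)\geq0$ is the \emph{off-norm} of $A$. A \emph{Jacobi step} with \emph{pivot pair} $(i,j)$, $i<j$, replaces $A$ by $A'=R^TAR$, where $R$ is the identity matrix with $G(\phi)$ inserted in rows and columns $i,j$. The angle $\phi\in[-\frac\pi4,\frac\pi4]$ is chosen so that $a'_{ij}=0$, that is, $\tan2\phi=2a_{ij}/(a_{ii}-a_{jj})$. If only the denominator vanishes, either of the angles $\pm\frac\pi4$ is allowed. If the \emph{pivot} $a_{ij}$ is zero, then $\phi=0$. This is the usual reading of the case $0/0$, and some such rule is necessary (Remark~\ref{rem:zero}). With $c=\cos\phi$ and $s=\sin\phi$ we have $|s|\leq c$, $c\geq1/\sqrt2$, and
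\begin{gather}
a'_{il}=ca_{il}+sa_{jl},\qquad a'_{jl}=ca_{jl}-sa_{il},\qquad l\neq i,j,\label{step}\\
S^2(A')=S^2(A)-a_{ij}^2.\label{drop}
\end{gather}

From now on $A$ has order $4$. A \emph{cyclic} method runs repeatedly through a fixed ordering of the six pivot pairs. We write $A^{(k)}$ for the matrix after $k$ steps and $A^{[t]}=A^{(6t)}$ for the matrix after $t$ \emph{cycles}. The main result of \cite{BH} (Theorem~3 there) is that
\begin{equation}\label{known}
S(A^{[t+3]})\leq\gamma S(A^{[t]}),\qquad t\geq1,
\end{equation}
for all $A$ and all orderings, with an absolute constant $\gamma<1$. The value obtained there is $\gamma=1-10^{-5}$.

The proof in \cite{BH} lists the $120$ orderings that begin with $(1,2)$ and links each of them to a serial or a parallel ordering by a chain of equivalences. The first kind is handled by the theory of generalized serial strategies from \cite{HB}. The second kind is handled by the main theorem of a separate paper \cite{BHpar}. We know of no other proof of \eqref{known}.

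We use none of these results. A coloring argument of a few lines replaces the list and leaves two cases. The first is settled by the Cauchy--Schwarz inequality. In the second, the parallel case, we rewrite the method as a recurrence for $3\times3$ matrices. If the off-norm stagnated, a certain nonzero $2\times2$ block in that recurrence would be smaller in norm than itself. Both cases give $\gamma=\sqrt8/3<0.943$.

Several ingredients are known. Proposition~\ref{prop:col} is a special case of \cite[Corollary~3.3]{HB}, with $8/9$ in place of the constant $27/28$ computed in \cite{BH}. Estimates of this type go back to \cite{HZ}. The correspondence between traceless symmetric $4\times4$ matrices and general $3\times3$ matrices comes from quaternions; see Horn \cite{Horn} and, for its use in designing Jacobi-type algorithms, Mackey \cite{Mac}. Under it, two disjoint Jacobi rotations become one two-sided step of Kogbetliantz type \cite{Kog}. To our recollection, sums and differences of the elements and angles, and a signed permutation that keeps the pivots in fixed positions, are used in \cite{BHpar} as well. We claim no novelty for these devices. The simplification comes from Lemmas~\ref{lem:two} and~\ref{lem:key}.

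Section~\ref{sec:orderings} sorts the orderings into two types and states the main theorem. Section~\ref{sec:aux} gives an estimate for each type, and Section~\ref{sec:proof} deduces the theorem. In Section~\ref{sec:appl} the same estimates are applied to two consecutive cycles.

\section{Two types of cyclic pivot orderings}\label{sec:orderings}

We regard the pivot pairs as the edges of the complete graph on $\{1,2,3,4\}$ and color them as follows:
$$\text{color 1: }(2,3),(1,4);\qquad\text{color 2: }(1,3),(2,4);\qquad\text{color 3: }(1,2),(3,4).$$
Two distinct pairs have the same color exactly when they are disjoint. Since the method is periodic, we write an ordering around a circle. A \emph{shift} of the ordering is a change of its starting point.

\begin{Definition}
An ordering is \emph{column-wise} if its first three pairs form a triangle. It is \emph{parallel} if the two pairs of each color are neighbors on the circle.
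\end{Definition}

Up to relabeling the indices, a column-wise ordering is one that runs through the upper triangle of the matrix column by column, in any order within each column.

\begin{Lemma}\label{lem:two}
Every ordering is parallel or has a column-wise shift.
\end{Lemma}

\begin{proof}
Suppose that the ordering is not parallel, so some pair, of color $X$, has no neighbor of its own color. We first find three consecutive pairs of different colors. If the two neighbors differ in color, we have them. Otherwise the circle reads $Y,X,Y,*,*,*$. Two of the last three places carry the third color $Z$, so one of those two is next to a $Y$. This gives $X,Y,Z$ or $Z,Y,X$.

Three edges of different colors meet pairwise, so they form a triangle or a star. If they form a star, the other three edges form a triangle, and these are also consecutive. Start the ordering at the triangle.
\end{proof}

We shall freely relabel indices and change the sign of a row together with the corresponding column. Indeed, if $Q$ is a signed permutation matrix and $R$ is a plane rotation by $\phi$, then $Q^TRQ$ is a plane rotation by $\pm\phi$. Hence the map $A\mapsto Q^TAQ$ preserves $S$ and carries Jacobi steps to Jacobi steps with relabeled pivot pairs.

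We prove \eqref{known} in the following sharper form.

\begin{Theorem}\label{tm:main}
For every real symmetric $4\times4$ matrix $A$ and every ordering of the six pivot pairs, the iterates of the cyclic Jacobi method (with angles in $[-\frac\pi4,\frac\pi4]$ and zero pivots skipped) satisfy
$$S^2(A^{(k+15)})\leq\tfrac89\,S^2(A^{(k)}),\qquad k\geq0.$$
In particular,
$$S(A^{[t+3]})\leq\tfrac{\sqrt8}{3}\,S(A^{[t]}),\qquad t\geq0,$$
and $A^{(k)}$ converges to a diagonal matrix.
\end{Theorem}

The proof is given in Section~\ref{sec:proof}.

\section{Auxiliary results}\label{sec:aux}

\subsection{Column-wise orderings}

For these orderings one cycle is enough.

\begin{Proposition}\label{prop:col}
If the ordering is column-wise, then $S^2(A^{(6)})\leq\frac89S^2(A)$.
\end{Proposition}

\begin{proof}
Let $\omega_1,\ldots,\omega_6$ be the values of the successive pivots. By \eqref{drop}, we have to show that $S^2(A)\leq9\sum_k\omega_k^2$.

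Relabel so that the first three pairs are $(1,2),(1,3),(2,3)$. Since $a_{12}^{(1)}=0$, the second step gives
$$a_{13}^{(2)}=0,\qquad |a_{12}^{(2)}|=|sa_{23}^{(1)}|\leq|ca_{23}^{(1)}|=|\omega_3|.$$
The third step annihilates the $(2,3)$ element and preserves the sum of the squares of the $(1,2)$ and $(1,3)$ elements. So $A^{(3)}=(b_{ij})$ satisfies
$$\sigma:=b_{12}^2+b_{13}^2+b_{23}^2\leq\omega_3^2.$$

Relabel $1,2,3$ again, which does not change $\sigma$, so that the remaining pairs are $(1,4),(2,4),(3,4)$. Let $c,s$ belong to the fourth step and $c',s'$ to the fifth. By \eqref{step},
$$\omega_4=b_{14},\qquad\omega_5=cb_{24}-sb_{12},\qquad\omega_6=c'(cb_{34}-sb_{13})-s'b_{23}.$$
Solving for $b_{24}$ and $b_{34}$ and using the Cauchy--Schwarz inequality, we get
\begin{align*}
b_{24}^2&\leq\big(\sqrt2|\omega_5|+|b_{12}|\big)^2\leq3(\omega_5^2+b_{12}^2),\\
b_{34}^2&\leq\big(2|\omega_6|+|b_{13}|+\sqrt2|b_{23}|\big)^2\leq7(\omega_6^2+b_{13}^2+b_{23}^2).
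\end{align*}
Thus $S^2(A^{(3)})\leq8\sigma+7(\omega_4^2+\omega_5^2+\omega_6^2)$, and
\[S^2(A)=\omega_1^2+\omega_2^2+\omega_3^2+S^2(A^{(3)})\leq9\sum_{k=1}^6\omega_k^2.\qedhere\]
\end{proof}

\subsection{Double steps}

A \emph{double step} consists of the two Jacobi steps of one color, performed in succession. Their order is irrelevant, because the rotations commute and neither changes the $2\times2$ submatrix that determines the other.

To describe a double step, associate with $A$ the matrix
$$M(A)=\begin{bmatrix}
\delta_1&a_{12}+a_{34}&a_{13}-a_{24}\\
a_{12}-a_{34}&\delta_2&a_{23}+a_{14}\\
a_{13}+a_{24}&a_{23}-a_{14}&\delta_3
\end{bmatrix},\qquad\delta_l=a_{ll}+a_{44}-\tfrac12\operatorname{tr}A.$$
The squares of its off-diagonal entries add up to $2S^2(A)$. A cyclic relabeling of the indices $1,2,3$ in $A$ causes the same relabeling in $M(A)$. Changing the sign of the last row and column of $A$ transposes $M(A)$.

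\begin{Lemma}\label{lem:double}
Let $A'$ arise from $A$ by rotations in the planes $(1,2)$ and $(3,4)$ with angles $\phi,\psi\in[-\frac\pi4,\frac\pi4]$, respectively. Put $\alpha=\phi+\psi$ and $\beta=\phi-\psi$. Then
\begin{gather}
M(A')=\diag(G(\alpha),1)^T\,M(A)\,\diag(G(\beta),1),\label{twosided}\\
|\sin\beta|\leq\cos\alpha,\qquad|\sin\alpha|\leq\cos\beta.\label{angles}
\end{gather}
\end{Lemma}

\begin{proof}
The inequalities follow from $|\alpha|+|\beta|=2\max\{|\phi|,|\psi|\}\leq\frac\pi2$. For the identity, let $J=G(\frac\pi2)$, $E=\diag(1,-1)$, $z=(a_{13},a_{23})^T$ and $w=(a_{14},a_{24})^T$. Then
$$M(A)=\begin{bmatrix}UE-V&z+Jw\\(z-Jw)^T&\delta_3\end{bmatrix},\qquad
\begin{aligned}U&=\tfrac12(a_{11}-a_{22})I+a_{12}J,\\ V&=\tfrac12(a_{33}-a_{44})I+a_{34}J.\end{aligned}$$
The rotations preserve $\delta_3$. From $[z',w']=G(\phi)^T[z,w]G(\psi)$ and $J^2=-I$ we get
$$z'\pm Jw'=G(\phi)^T(I\cos\psi\mp J\sin\psi)(z\pm Jw)=G(\phi\pm\psi)^T(z\pm Jw).$$
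The double-angle formulas give $U'=G(-2\phi)U$ and $V'=G(-2\psi)V$. Since $U$ and $V$ commute with rotations and $EG(\beta)=G(-\beta)E$, it follows that $U'E-V'=G(\alpha)^T(UE-V)G(\beta)$.
\end{proof}

\subsection{Parallel orderings}\label{sec:parallel}

Under a parallel ordering the method, after at most one initial step, is a sequence of double steps in which the three colors recur periodically. Begin counting at any double step, and permute the indices $1,2,3$ so that the colors come in the order $1,3,2,1,3,2,\ldots$

Let $B_1$ be the matrix after the first double step. Given $B_r$, let $B_r'$ be the result of the next double step, and put
$$B_{r+1}=Q^TB_r'Q,\qquad Q=[e_3,e_1,e_2,-e_4],$$
where $e_l$ are the columns of the identity. Thus $B_r$ is the iterate after $r$ double steps, up to a signed permutation. The matrix $Q$ renames the colors $3,2,1$ as $1,3,2$. So in every $B_r$ the elements of color $1$ are zero, and the next double step has color $3$. Let $\alpha_r,\beta_r$ be the angles that Lemma~\ref{lem:double} assigns to that double step.

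The matrix $M(B_{r+1})$ is the transpose of $M(B_r')$ with rows and columns taken in the order $3,1,2$. In particular, its $(1,1)$ entry is the $(3,3)$ entry of $M(B_r)$. We may therefore write
$$M(B_r)=\begin{bmatrix}d_r&p_r&x_r\\q_r&f_r&0\\y_r&0&d_{r+1}\end{bmatrix},\qquad
M(B_r')=\begin{bmatrix}f_{r+1}&0&p_{r+1}\\0&d_{r+2}&x_{r+1}\\q_{r+1}&y_{r+1}&d_{r+1}\end{bmatrix}.$$
In this notation \eqref{twosided} reads, for $r\geq1$,
\begin{gather}
K_r:=\begin{bmatrix}d_r&p_r\\q_r&f_r\end{bmatrix}
=G(\alpha_r)\begin{bmatrix}f_{r+1}&0\\0&d_{r+2}\end{bmatrix}G(\beta_r)^T,\label{block}\\
\begin{aligned}
p_{r+1}&=x_r\cos\alpha_r,&\qquad x_{r+1}&=-x_r\sin\alpha_r,\\
q_{r+1}&=y_r\cos\beta_r,&\qquad y_{r+1}&=-y_r\sin\beta_r.
\end{aligned}\label{border}
\end{gather}
Consequently,
\begin{equation}\label{off}
2S^2(B_{r+1})=x_r^2+y_r^2.
\end{equation}
Changing the sign of the last row and column of $B_1$ interchanges $x_1$ and $y_1$, so we assume that $|x_1|\geq|y_1|$.

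The idea is that the off-norm can stagnate only while $\alpha_r$ stays near $\pm\frac\pi2$. The next lemma shows that this cannot last long.

\begin{Lemma}\label{lem:key}
There is $r\in\{1,\ldots,5\}$ such that $\cos\alpha_r\geq\frac13$.
\end{Lemma}

\begin{proof}
Suppose not. Then \eqref{angles} gives $|\sin\beta_r|\leq\cos\alpha_r<\frac13$ for $1\leq r\leq5$. Let $m$ be the squared Frobenius norm of $K_2$. By \eqref{block},
$$m=f_3^2+d_4^2,\qquad q_2^2\leq m.$$
Also $m>0$, since otherwise both pivots of $B_2$ would be zero and we would have $\alpha_2=0$. We shall show that $f_3^2+d_4^2<m$.

First, \eqref{border} gives $q_{r+2}^2\leq y_{r+1}^2=q_{r+1}^2\tan^2\beta_r\leq\frac18q_{r+1}^2$ for $r=1,2,3$. Hence
$$q_3^2,\ q_4^2,\ q_5^2\leq\tfrac18m.$$

Second, by \eqref{block} the $(2,1)$ entry of $K_rG(\beta_r)$ is
$$q_r\cos\beta_r+f_r\sin\beta_r=f_{r+1}\sin\alpha_r.$$
For $r\leq5$ this implies $\frac89f_{r+1}^2\leq2q_r^2+\frac29f_r^2$, that is, $f_{r+1}^2\leq\frac14(9q_r^2+f_r^2)$. Starting from $f_3^2\leq m$ and taking $r=3,4,5$ in turn, we obtain
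$$f_4^2,\ f_5^2,\ f_6^2\leq\mu:=\tfrac14\big(\tfrac98+1\big)m=\tfrac{17}{32}m.$$

Third, the diagonal entries in \eqref{block} are
$$d_r=uf_{r+1}+vd_{r+2},\qquad f_r=vf_{r+1}+ud_{r+2},$$
where $u=\cos\alpha_r\cos\beta_r$ and $v=\sin\alpha_r\sin\beta_r$. For $r\leq5$ we have $|v|\leq u\leq\frac13$ by \eqref{angles}, so
$$d_r^2-f_r^2=(u^2-v^2)(f_{r+1}^2-d_{r+2}^2)\leq\tfrac19f_{r+1}^2,\qquad
f_r^2\leq\tfrac29(f_{r+1}^2+d_{r+2}^2).$$
The first inequality, for $r=4,5$, gives $d_4^2,d_5^2\leq\frac{10}9\mu$. The second, for $r=3$, then gives $f_3^2\leq\frac{38}{81}\mu$. Therefore
$$m=f_3^2+d_4^2\leq\tfrac{128}{81}\mu=\tfrac{68}{81}m,$$
which contradicts $m>0$.
\end{proof}

\begin{Proposition}\label{prop:par}
If the ordering is parallel, then $S^2(B_7)\leq\frac89S^2(B_1)$.
\end{Proposition}

\begin{proof}
Let $\rho$ be the first index with $\cos\alpha_\rho\geq\frac13$. By Lemma~\ref{lem:key}, $\rho\leq5$. For $r<\rho$ we have $|\sin\beta_r|<\frac13<|\sin\alpha_r|$, so \eqref{border} gives $|x_\rho|\geq|y_\rho|$. Using \eqref{border} and \eqref{angles}, we find
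$$x_{\rho+1}^2+y_{\rho+1}^2\leq x_\rho^2\sin^2\alpha_\rho+y_\rho^2\cos^2\alpha_\rho
=x_\rho^2-(x_\rho^2-y_\rho^2)\cos^2\alpha_\rho\leq\tfrac89x_\rho^2+\tfrac19y_\rho^2.$$
By \eqref{off}, this yields
\begin{equation}\label{gain}
S^2(B_{\rho+2})\leq\tfrac89S^2(B_{\rho+1}).
\end{equation}
The claim follows, because $\rho+2\leq7$ and the off-norm never increases.
\end{proof}

\section{Proof of Theorem~\ref{tm:main}}\label{sec:proof}

From any step onward the method is again cyclic, so we may take $k=0$. By Lemma~\ref{lem:two} there are two cases.
\begin{itemize}
\item[(i)] The ordering has a column-wise shift. Then, after at most five steps, the method performs six steps to which Proposition~\ref{prop:col} applies.
\item[(ii)] The ordering is parallel. Then, after at most one step, the method performs seven double steps to which Proposition~\ref{prop:par} applies.
\end{itemize}
No step increases the off-norm, so $S^2(A^{(15)})\leq\frac89S^2(A)$ in both cases. Three cycles consist of $18$ steps, which gives the second inequality of the theorem.

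It follows that $S(A^{(k)})$ tends to zero geometrically. A Jacobi step changes two diagonal elements by $\pm a_{ij}\tan\phi$, which is at most the current off-norm in modulus. These changes are summable, so the diagonal converges too. \qed

\begin{Remark}\label{rem:zero}
The rule for zero pivots was used only to get $m>0$ in Lemma~\ref{lem:key}. If arbitrary angles in $[-\frac\pi4,\frac\pi4]$ were allowed in the case $0/0$, then \eqref{known} itself would be false. Indeed, let the only nonzero elements of $B_1$ be $1$ in positions $(1,3),(3,1)$ and $-1$ in positions $(2,4),(4,2)$. Then $x_1$ is the only nonzero entry of $M(B_1)$. Choosing $\phi=\psi=\frac\pi4$ for every $B_r$ gives $M(B_{r+1})=-M(B_r)$. All pivots are then zero, and the off-norm stays constant.
\end{Remark}

\section{An application to two consecutive cycles}\label{sec:appl}

For some parallel orderings the ratio $S(A^{[1]})/S(A)$ can be arbitrarily close to $1$ \cite[Proposition~5.2]{BHpar}, so no uniform one-cycle estimate holds for all starting matrices. However, in the range $t\geq1$ of \eqref{known}, three cycles can be replaced by two.

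\begin{Corollary}
Under the assumptions of Theorem~\ref{tm:main},
$$S^2(A^{[t+2]})\leq\tfrac{19}{20}\,S^2(A^{[t]}),\qquad t\geq1.$$
\end{Corollary}

\begin{proof}
Case (i) of Section~\ref{sec:proof} needs only eleven steps, so let the ordering be parallel. Use the notation of Subsection~\ref{sec:parallel}, and begin counting at the double step that contains the last step of cycle $t$. If this double step ends together with the cycle, then $B_1$ and $B_7$ correspond to $A^{[t]}$ and $A^{[t+2]}$, and Proposition~\ref{prop:par} applies.

Otherwise $B_1$ and $B_6$ correspond to $A^{(6t+1)}$ and $A^{(6t+11)}$. Let $\rho$ be as in the proof of Proposition~\ref{prop:par}. If $\rho\leq4$, the claim follows from \eqref{gain}. If $\rho=5$, then $\sin^2\beta_r\leq\frac18\sin^2\alpha_r$ for $1\leq r\leq4$, so $|y_5|\leq|x_5|/64$. The one remaining step annihilates one of the elements $\frac12(p_6\pm q_6)$ of $B_6$. By \eqref{border} and \eqref{off},
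$$\tfrac14(p_6\pm q_6)^2\geq\tfrac14\big(\tfrac13-\tfrac1{64}\big)^2x_5^2
\geq\tfrac1{40}\big(1+\tfrac1{64^2}\big)x_5^2\geq\tfrac1{20}S^2(B_6).$$
Relation \eqref{drop} completes the proof.
\end{proof}

\end{document}
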